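# Exact and asymptotic solutions of random metric nearness problems by entrywise clipping

Claude

*Autonomous unpublished manuscript*

**Abstract.** The metric nearness problem replaces a dissimilarity matrix by the closest matrix, in a weighted $\ell_p$ norm, that satisfies all $O(n^3)$ triangle inequalities. We study its solution for random input and $1\le p<\infty$. Suppose that the $n$ points form a fixed number of classes of linear size, and that the entries are independent with laws depending only on the classes. We assume a second moment condition and a nondegeneracy condition on a limit problem of constant size. We prove that, with probability tending to one, an *exact* solution is obtained by clipping each entry to an interval. The intervals come from an unconstrained convex problem in $O(n)$ variables.

Three consequences follow. Firstly, for identically distributed nonnegative entries and $p>1$, the moment condition suffices, and all entries are clipped to one interval $[l,2l]$. Secondly, the statistical dimension of the metric cone is $\kappa\binom n2+O(1)$ with $\kappa\approx0.068$. Hence unweighted least squares repair retains at least this fraction of Gaussian noise variance asymptotically, whatever the true metric. Thirdly, for $K$ equal planted clusters, the linear programming relaxation of correlation clustering has an all-or-nothing threshold at the error rate $1/(K+2)$. Without any class structure, we prove that clipping is optimal up to $o(n^2)$ in expectation, for bounded deterministic weights and independent entries with uniformly integrable $p$th powers.

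## 1. Introduction

Distances that are measured by sensors or estimated from data seldom obey the triangle inequality, although many algorithms rely on it. A standard remedy is to pass to the nearest metric. For $n\ge3$, let $\mathcal M_n$ be the cone of real symmetric zero-diagonal matrices $X$ of order $n$ with
$$x_{ij}\le x_{ik}+x_{kj}\qquad\text{for all distinct } i,j,k.$$
These inequalities force $x_{ij}\ge0$, and we call the elements of $\mathcal M_n$ metrics. Given dissimilarities $D=(d_{ij})$, weights $w_{ij}>0$ and $1\le p<\infty$, the metric nearness problem is
$$\min_{X\in\mathcal M_n}\ f(X):=\frac1p\sum_{i<j}w_{ij}|x_{ij}-d_{ij}|^p. \tag{1.1}$$
We allow negative $d_{ij}$ in order to cover additive Gaussian noise. For $p=1$ and $d_{ij}\in\{0,1\}$, problem (1.1) is the linear programming relaxation of correlation clustering [20].

Most work on (1.1) concerns its cubic number of constraints. Brickell et al. [6] developed triangle fixing algorithms, and Veldt et al. [20] applied Dykstra's method. Sonthalia and Gilbert [18] proposed an active set method, whose test problems include matrices of independent normal entries. Tang, Jiang and Wang [19] combined a delayed constraint generation method (DCGM) with a proximal augmented Lagrangian method and solved instances with $10^{13}$ constraints. They needed only a few rounds of DCGM, but their largest $\ell_2$ runs spent most of their time generating and checking constraints. On the structural side, Fan [9] proved that every unweighted $\ell_1$ solution changes at most a constant times the necessary number of entries.

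Related random problems are understood to leading order. Kozma et al. [14] showed that a uniformly random metric with distances in $[0,2]$ has all its distances nearly in $[1,2]$, and Mubayi and Terry [15] treated integer distances. Falgas-Ravry et al. [8] approximated general hereditary bodies by unions of boxes. Poljak and Tuza [16] studied the metric relaxation of maximum cut on random graphs. The work closest to ours on the dual side is that of Aldous, McDiarmid and Scott [1]. They found the asymptotically largest uniform multicommodity flow in a complete graph with random capacities, using paths of at most two edges. For planted models, Del Pia, Khajavirad and Kunisky [7] gave conditions for the success and the failure of the metric relaxation of minimum bisection. Huang, Jiradilok and Mossel [12] denoised distances with estimators other than (1.1).

These results leave open the question that motivates (1.1). What is the nearest metric to a noisy matrix, and how much of the noise does it remove?

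In this paper, we answer the question exactly for block models that satisfy a moment condition and a nondegeneracy condition (Assumptions 2.1 and 2.2). Our main result, Theorem 3.1, states that with high probability a solution of (1.1) is obtained by clipping each entry to an interval. The intervals are found without examining any triangle of $D$. We then verify nondegeneracy in three settings.

Firstly, for identically distributed entries we obtain a closed form (Theorem 4.1). For example, with unit weights and entries uniform on $[0,1]$, one clips to $[\hat l,2\hat l]$, where $\hat l\to1/(2+2^{-1/p})$. Secondly, unweighted least squares with Gaussian blocks is nondegenerate for almost all means and variances. We also determine its least possible risk over all true metrics, under noise of constant variance, up to a bounded additive term (Theorem 4.4). Thirdly, for $K$ equal planted clusters and an error rate $q<1/2$, the relaxation of correlation clustering returns the planted clustering if $q<1/(K+2)$. If $q>1/(K+2)$, it returns a rescaled copy of its input (Theorem 4.5). For independent entries without classes, standard regularity tools give an asymptotic version of the clipping principle (Theorem 4.7).

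The main difficulty is exactness. An approximate Lagrange multiplier is easy to guess, but it must be corrected so that about $n^2$ equations hold exactly while about $n^3$ coordinates stay nonnegative. Our correction adapts the octahedral relations of design theory [10], their use in fractional decompositions [5], and the idea of averaging over random fillings [11].

Section 2 describes the model and the limit problem. Section 3 presents the clipping method and proves its exactness. Section 4 contains the consequences and the asymptotic result. Section 5 discusses computation, and Section 6 concludes.

### 1.1. Additional notations

We write $n_1=\binom n2$ and $t_+=\max\{t,0\}$. The Euclidean norm in a space of fixed dimension is $|\cdot|$, and $\operatorname{ri}$ denotes relative interior. For a convex function of one variable, a prime denotes the right derivative. An event holds *with high probability* (w.h.p.) if its probability tends to one as $n\to\infty$. Positive constants $C$ and $c$ may change from line to line. They never depend on $n$.

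## 2. Preliminaries

A *box* $B$ is a family of compact intervals $[l_{ij},u_{ij}]$, one for each pair. It is *inscribed* if every matrix with entries in these intervals is a metric, that is, if
$$u_{ij}\le l_{ik}+l_{kj}\qquad\text{for all distinct }i,j,k. \tag{2.1}$$
The matrix $\operatorname{clip}_B(D)$, with entries $\min\{\max\{d_{ij},l_{ij}\},u_{ij}\}$, minimizes $f$ over the box.

**Assumption 2.1.** The points are partitioned into a fixed number of classes $V_1,\dots,V_K$ with $|V_I|/n\to\pi_I>0$. The pairs $(d_{ij},w_{ij})$, $i<j$, are independent. For $i\in V_I$ and $j\in V_J$, their law depends only on $\{I,J\}$, and
$$G_{ij}:=w_{ij}(1+|d_{ij}|)^{p-1}$$
has a finite second moment.

To treat both ends of an interval alike, put $z^-=l$, $z^+=-u$, $d^-=d$, $d^+=-d$ and
$$\varphi^\pm_{ij}(z)=\frac1p\,w_{ij}(z-d^\pm_{ij})_+^p .$$
The cost of clipping the entry $ij$ is then $\varphi_{ij}^-(z_{ij}^-)+\varphi_{ij}^+(z_{ij}^+)$. These functions are convex and nondecreasing. On a bounded interval they are Lipschitz with constant $CG_{ij}$.

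A *slot* $a=(ij,\pm)$ consists of an unordered pair and a sign. We allow *loops* $i=j$, for which $\varphi_a=0$. If $i\in V_I$ and $j\in V_J$, the *type* of $a$ is $s=(IJ,\pm)$. A quantity indexed by types is also regarded as indexed by slots. There are $(m_s+o(1))n^2$ slots of type $s$, where $m_s=\pi_I\pi_J$ if $I\ne J$ and $m_s=\pi_I^2/2$ if $I=J$.

For a nonloop slot $a$ of type $s$, let $F_s(z)=\mathbb E[\varphi_a(z)-\varphi_a(0)]$. The *limit problem* is
$$\min_z\Big\{\sum_s m_sF_s(z_s)\ \Big|\ z^-_{IM}+z^-_{MJ}+z^+_{IJ}\ge0,\quad z^-_{IJ}+z^+_{IJ}\le0\quad\forall\, I,M,J\Big\}. \tag{2.2}$$
The classes $I,M,J$ need not be distinct. This problem has $K(K+1)$ variables, and it selects the best inscribed box that is constant on blocks.

For an ordered triple $\tau=(I,M,J)$, let $N_s(\tau)$ be the number of occurrences of $s$ among $(IM,-)$, $(MJ,-)$ and $(IJ,+)$. The KKT condition at a solution $z^*$ reads
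$$m_s(\gamma_s+\nu_s)=\sum_{\tau}\pi_I\pi_M\pi_J\,\lambda_\tau N_s(\tau),\qquad \gamma_s\in\partial F_s(z_s^*). \tag{2.3}$$
Here $\lambda_\tau\ge0$ and $\nu_{(IJ,-)}=\nu_{(IJ,+)}\ge0$ are the scaled multipliers of the two families of constraints. They vanish on inactive constraints.

**Assumption 2.2.** Problem (2.2) has a unique solution $z^*$, and strict complementarity holds. That is, (2.3) can be satisfied with a positive multiplier on every active constraint and with $\gamma_s\in\operatorname{ri}\partial F_s(z_s^*)$ for every $s$.

We fix such multipliers. A type $(IJ,\pm)$ is *collapsed* if $z^{*-}_{IJ}+z^{*+}_{IJ}=0$, so that its interval is a point. A type $s$ is *pinned* if $F_s$ is not differentiable at $z_s^*$. This happens exactly when $p=1$ and $d_a$ has an atom at $z^*_s$. Slots inherit these names from their types.

Every type occurs in an active constraint of the first family. Otherwise we could decrease $z_s^*$ slightly without raising the objective, contrary to uniqueness. Hence (2.3) gives
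$$\rho_s:=\gamma_s+\nu_s>0\qquad\text{for every }s.$$

We shall need a law of large numbers that holds in all rows at once.

**Proposition 2.3.** *Suppose that Assumption 2.1 holds. Let $\xi_{ij}$ be a fixed function of $(d_{ij},w_{ij})$ and of the classes of $i$ and $j$, with $|\xi_{ij}|\le C(1+G_{ij})$. For every $\varepsilon>0$, w.h.p.*
$$\Big|\sum_{j\in V_J\setminus\{i\}}(\xi_{ij}-\mathbb E\xi_{ij})\Big|\le\varepsilon n\qquad\text{for all } i \text{ and } J.$$
*If the $G_{ij}$ have a finite exponential moment, the failure probability is at most $e^{-cn}$ for large $n$.*

*Proof.* The second moments are finite, so $n^2\mathbb P(|\xi_{ij}|>n)\to0$. We may therefore replace $\xi_{ij}$ by $\xi_{ij}1_{\{|\xi_{ij}|\le n\}}$, which changes its mean by $o(1)$. By dominated convergence, the truncated variable has fourth moment $o(n^2)$. A row sum thus has fourth central moment $o(n^3)+O(n^2)$, and it deviates by $\varepsilon n/2$ with probability $o(1/n)$. A union bound proves the first claim. The second follows from Chernoff's bound. ∎

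## 3. A clipping method for the block model

Throughout this section, Assumptions 2.1 and 2.2 are in force.

### 3.1. The method and its exactness

A *triangle* is a triple $\Delta=(i,k,j)\in V_I\times V_M\times V_J$ such that the constraint $\tau=(I,M,J)$ is active at $z^*$. Its points may coincide, and it is *proper* if they are distinct. We put $\lambda_\Delta=\lambda_\tau$. Let $\chi_\Delta$ be the sum of the unit vectors of its three slots $(ik,-)$, $(kj,-)$ and $(ij,+)$.

Let $\mathcal L$ be the space of vectors $h$, indexed by slots, such that
$$\begin{aligned}\langle\chi_\Delta,h\rangle&=0&&\text{for all triangles},\\ h^-_{ij}+h^+_{ij}&=0&&\text{on collapsed pairs},\\ h_a&=0&&\text{on pinned slots}.\end{aligned} \tag{3.1}$$
Proposition 3.2 will parametrize $\mathcal L$ explicitly by $O(n)$ numbers.

> **Algorithm 1 (clipping).**
>
> **Step 1.** Solve the limit problem (2.2).
>
> **Step 2.** Find a minimizer $\hat h$ of $\Psi(h):=\sum_a\varphi_a(z_a^*+h_a)$ over the linear space $\mathcal L$, and put $\hat z=z^*+\hat h$.
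>
> **Step 3.** Return the matrix $\widehat X$ obtained by clipping each $d_{ij}$ to $[\hat z^-_{ij},-\hat z^+_{ij}]$.

**Theorem 3.1.** *Let $1\le p<\infty$, and suppose that Assumptions 2.1 and 2.2 hold. Then w.h.p. the minimum in Step 2 is attained, and the following statements hold for every minimizer.*

1. *$\widehat X$ is an exact solution of (1.1).*
2. *If $p>1$ or $\mathcal L=\{0\}$, it is the only solution.*
3. *If $p>1$ and no type is collapsed, it is also the only solution of the relaxation of (1.1) that keeps just the inequalities violated by $D$.*

*If the $G_{ij}$ have a finite exponential moment, the failure probability is at most $e^{-cn}$ for large $n$.*

The proof occupies the rest of this section.

### 3.2. The structure of $\mathcal L$

Let $\mathcal L_0$ consist of the elements $\theta=(\theta_s)$ of $\mathcal L$ that are constant on each type. For a class $I$, let $\mathcal L_I$ consist of the vectors $t=(t_J^\pm)\in\mathbb R^{2K}$ such that

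- $t_M^-+t_J^+=0$ whenever $(I,M,J)$ is active;
- $t_J^-+t_M^-=0$ whenever $(J,I,M)$ is active;
- $t_J^-+t_J^+=0$ whenever $IJ$ is collapsed;
- $t_J^\pm=0$ whenever $(IJ,\pm)$ is pinned.

These spaces do not depend on $n$. We call a vector *balanced* if it is supported on collapsed slots and takes equal values on the two slots of each pair.

**Proposition 3.2.** *(a) The space $\mathcal L$ consists of the vectors*
$$h_{ij}^\pm=\theta^\pm_{IJ}+t_J^\pm(i)+t_I^\pm(j)\qquad(i\in V_I,\ j\in V_J) \tag{3.2}$$
*with $\theta\in\mathcal L_0$ and $t(i)\in\mathcal L_I$ for $i\in V_I$. Each $h\in\mathcal L$ has exactly one such representation that is centered, meaning that $\sum_{i\in V_I}t(i)=0$ for every $I$.*

*(b) Every $b\in\mathcal L^\perp$ can be written as*
$$b=\sum_\Delta v_\Delta\chi_\Delta+b'+b'',\qquad n\|v\|_\infty+\|b'\|_\infty+\|b''\|_\infty\le C\|b\|_\infty, \tag{3.3}$$
*where $b'$ is balanced and $b''$ is supported on pinned slots.*

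*Proof.* The set of active triples is closed under reversal, so substitution shows that (3.2) satisfies (3.1).

Now take an arbitrary vector $h$. Let $\theta^\pm_{IJ}$ be the mean of $h^\pm$ on $V_I\times V_J$, and let $\theta^\pm_{IJ}+t^\pm_J(i)$ be its mean on $\{i\}\times V_J$. Then $h$ is the right side of (3.2) plus a remainder $r$ whose row and column means vanish on every block.

Each left side in (3.1) is a function on a product of two or three classes. Consider its analysis of variance decomposition, which is obtained by averaging over subsets of the variables. The constant components are the linear forms defining $\mathcal L_0$, evaluated at $\theta$. The components in one variable are the forms defining $\mathcal L_I$, evaluated at $t(i)$. The components of $\langle\chi_\Delta,h\rangle$ in two variables are $r^-_{ik}$, $r^-_{kj}$ and $r^+_{ij}$, and every type occurs among them. If $h\in\mathcal L$, all these components vanish. This proves (a), with uniqueness following by averaging.

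For general $h$, the mean absolute value of each component is at most four times that of the function it comes from. Replace $r$ by zero, and replace $\theta$ and $t(i)$ by their orthogonal projections onto $\mathcal L_0$ and $\mathcal L_I$. The distance to a fixed subspace is at most a constant times the residual of its defining equations. Hence
$$\min_{h'\in\mathcal L}\|h-h'\|_1\le C\Big(\frac1n\sum_\Delta|\langle\chi_\Delta,h\rangle|+\sum_{\rm collapsed}|h_{ij}^-+h_{ij}^+|+\sum_{\rm pinned}|h_a|\Big).$$
For $b\in\mathcal L^\perp$, the quantity $|\langle b,h\rangle|$ is at most $\|b\|_\infty$ times the left side. The Hahn–Banach theorem now gives (3.3). ∎

### 3.3. The location of the minimizer

**Proposition 3.3.** *For every $\eta\in(0,1]$, w.h.p. $\Psi$ attains its minimum on $\mathcal L$, and the centered parameters of every minimizer satisfy $|\theta|<\eta$ and $\max_i|t(i)|<\eta$. In particular, $\|\hat h\|_\infty<3\eta$.*

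*Proof.* Put $\Gamma_s(x)=F_s(z_s^*+x)-F_s(z_s^*)-\gamma_sx$. This function is convex and nonnegative, and it vanishes at zero.

For $\theta\in\mathcal L_0$, equation (2.3) gives $\sum_sm_s\gamma_s\theta_s=0$. Moreover, $z^*$ remains feasible when a small multiple of $\theta$ is added. Uniqueness of $z^*$ and convexity therefore imply
$$\sum_sm_s\Gamma_s(\theta_s)>0\qquad\text{for }\theta\in\mathcal L_0\setminus\{0\}. \tag{3.4}$$
For $t\in\mathcal L_I$, assign $t$ to every point of $V_I$ in (3.2), and set all other parameters to zero. This gives an element of $\mathcal L_0$ with entries $t_J^\pm$ on $IJ$ for $J\ne I$, and $2t_I^\pm$ on $II$. It follows that $\sum_{J,\pm}\pi_J\gamma^\pm_{IJ}t_J^\pm=0$. Applying (3.4) to half of this element, we get for $t\ne0$
$$\Phi_I(t):=\sum_{J,\pm}\pi_J\big[F^\pm_{IJ}(z^{*\pm}_{IJ}+t^\pm_J)-F^\pm_{IJ}(z_{IJ}^{*\pm})\big]=\sum_{J,\pm}\pi_J\Gamma^\pm_{IJ}(t^\pm_J)>0. \tag{3.5}$$

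Let $Q$ be the compact convex set of $h\in\mathcal L$ whose centered parameters satisfy $|\theta|\le\eta$ and $|t(i)|\le\eta$. It suffices to show that w.h.p. every minimizer of $\Psi$ over $Q$ lies in the interior of $Q$ relative to $\mathcal L$. By convexity, these are then exactly the minimizers over $\mathcal L$.

*A bound on average.* Fix $\delta>0$. We claim that w.h.p. $\Psi(h)-\Psi(0)$ is within $\delta n^2$ of its expectation for all $h\in Q$. For a large constant $T$, Proposition 2.3 shows that the pairs with $G_{ij}>T$ contribute at most $\delta n^2/4$ in absolute value to either quantity. The other terms are uniformly bounded and uniformly Lipschitz. The set $Q$ has a net of any fixed mesh in the maximum norm with $e^{O(n)}$ elements. Hoeffding's inequality gives failure probability $e^{-cn^2}$ at each element, which proves the claim.

Let $h$ minimize $\Psi$ over $Q$. Since $\Psi(h)\le\Psi(0)$ and $\sum_s m_s\gamma_s\theta_s=0$, the mean of $\Gamma_{IJ}^\pm(h^\pm_{ij})$ over each block $V_I\times V_J$ is $O(\delta)$. By Jensen's inequality, so are $\Gamma_s(\theta_s)$ and the mean over $i\in V_I$ of $\Gamma^\pm_{IJ}(\theta^\pm_{IJ}+t^\pm_J(i))$. By (3.4) and compactness, $\theta$ is small when $\delta$ is small. The mean of $\Phi_I(t(i))$ is then small, and by (3.5) so is the mean of $|t(i)|$. Thus, for any fixed $\varepsilon>0$, w.h.p. every minimizer over $Q$ satisfies
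$$|\theta|\le\varepsilon,\qquad\sum_j|t(j)|\le\varepsilon n. \tag{3.6}$$

*A bound at every point.* By (3.5), there is $c_*>0$ such that $\Phi_I(t)\ge3c_*$ for all $I$ and all $t\in\mathcal L_I$ with $\eta/2\le|t|\le\eta$. Apply Proposition 2.3 to a finite net of such $t$ and to the Lipschitz constants. W.h.p., for all $i$ and all such $t$,
$$\sum_{J,\pm}\ \sum_{j\in V_J}\big[\varphi^\pm_{ij}(z^{*\pm}_{ij}+t^\pm_J)-\varphi^\pm_{ij}(z^{*\pm}_{ij})\big]\ge2c_*n .$$
Suppose that $|t(i)|>\eta/2$, and reset $t(i)$ to zero. The decrease of $\Psi$ differs from the displayed sum, with $t=t(i)$, by at most
$$C\sum_{j\ne i}G_{ij}(|\theta|+|t(j)|)\le C\Big(T\varepsilon n+\sum_{j\ne i}G_{ij}1_{\{G_{ij}>T\}}\Big).$$
Choose $T$ large and then $\varepsilon$ small. By Proposition 2.3, w.h.p. this error is at most $c_*n$ for every $i$, so $\Psi$ strictly decreases.

Reset all such points in turn, noting that (3.6) remains valid. Centering afterwards changes the parameters by $O(\varepsilon)$, so the resulting vector lies in $Q$ if $\varepsilon$ is small. By minimality, there was no point with $|t(i)|>\eta/2$. ∎

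### 3.4. A correction supported on active constraints

The representation (3.3) may use triangles whose inequalities are slack at $\widehat X$. We now move it onto triangles that are certain to be tight.

Fix a small $\eta_0\in(0,1)$. A nonloop slot $a$ is a *core slot* if $w_a\ge\eta_0$ and one of the following holds:

- $a$ is pinned and $d_a=z_a^*$;
- $a$ is collapsed and not pinned;
- $a$ is neither pinned nor collapsed, and $d_a\le z^*_a-2\eta_0$.

In the last case $\gamma_a=\rho_a>0$, so $\mathbb P(d_a<z_a^*)>0$. We can therefore choose $\eta_0$ so that a nonloop slot of any type is a core slot with positive probability. On a collapsed pair, either both slots are core slots or neither is.

Hoeffding's inequality and a union bound give the following property with probability at least $1-e^{-cn}$, for some $c_0>0$.

**(E)** *Given a class and at most six distinct points, each with a sign, at least $c_0n$ points of the class are joined to every given point by a core slot of its sign.*

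**Proposition 3.4.** *Suppose that (E) holds and $n$ is large. If $b\in\mathcal L^\perp$ is supported on core slots, then it has a representation (3.3) in which $b'$, $b''$ and all triangles with $v_\Delta\ne0$ involve only core slots.*

*Proof.* We describe an operation that moves a representation (3.3) onto a set $\mathcal C$ of slots containing the support of $b$, at the cost of a constant factor. We apply it twice. The first time, $\mathcal C$ is the set of all nonloop slots, which satisfies (E) even when the given points coincide. After this step all triangles are proper. The second time, $\mathcal C$ is the set of core slots.

We abbreviate the unit vector of a slot to its pair of points, since the sign is determined by context. For a slot $ik\in\mathcal C$, put $P_{ik}=ik$. For any other slot, choose distinct new points $i_1$ and $k_1$ in the classes of $i$ and $k$. The choice is uniform subject to the slots $ik_1$, $i_1k_1$ and $i_1k$, all with the sign of $ik$, lying in $\mathcal C$. By (E), there are at least $cn^2$ choices. Put
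$$P_{ik}=ik_1-i_1k_1+i_1k. \tag{3.7}$$
The law of $P_{ik}$ does not depend on the order of $i$ and $k$.

Let $R$ be the linear map that sends each slot $a$ to $\mathbb EP_a$, where the expectation is over this choice only. Then $Rb=b$. The map $R$ preserves types, and it sends balanced vectors to balanced vectors. A given slot is an outer term of (3.7) for $O(n)$ slots, each with probability $O(1/n)$. It is the middle term for $O(n^2)$ slots, each with probability $O(1/n^2)$. Hence $R$ is bounded in the maximum norm, and it remains to treat $\sum_\Delta v_\Delta R\chi_\Delta$.

Fix $\Delta=(i,k,j)$, and write $[i,k,j]$ for $\chi_\Delta$. Draw $P_{ik}$, $P_{kj}$ and $P_{ij}$ independently. Then choose new points $j'$, $i'$ and $k'$ in turn, in the classes of $j$, $i$ and $k$, each uniformly subject to the following conditions:

- $j'$ is joined in $\mathcal C$ to the points of $P_{ik}$;
- $i'$ is joined in $\mathcal C$ to the points of $P_{kj}$ and to $j'$;
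- $k'$ is joined in $\mathcal C$ to the points of $P_{ij}$ and to $i'$ and $j'$.

The required sign is $+$ between the first and third positions of a triangle, and $-$ otherwise. By (E), each new point has at least $cn$ choices.

If $ik\notin\mathcal C$, then
$$[i,k_1,j']-[i_1,k_1,j']+[i_1,k,j']=P_{ik}+kj'+ij'.$$
If $ik\in\mathcal C$, the right side equals $[i,k,j']$. In the same way, $P_{kj}+i'k+i'j$ and $P_{ij}+ik'+k'j$ are signed sums of at most three triangles. To these three sums add
$$[i',k',j']-[i,k',j']-[i',k,j']-[i',k',j].$$
All slots meeting $i'$, $k'$ or $j'$ cancel. Thus $P_{ik}+P_{kj}+P_{ij}$ is a signed sum of at most thirteen triangles whose slots lie in $\mathcal C$. Taking expectations represents $R\chi_\Delta$ by such triangles.

Suppose that one of the thirteen terms uses $m$ of the original points $i,k,j$. It can equal a prescribed triangle for only $O(n^{3-m})$ choices of $\Delta$, and for each it does so with probability $O(n^{m-3})$. The new coefficients are therefore at most $C\|v\|_\infty$. ∎

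### 3.5. The proof of Theorem 3.1

Let $\varepsilon>0$ be a small constant. The constants $C$ and $c$ in Steps 1–3 do not depend on $\varepsilon$, or on the numbers $\eta$ and $T$ chosen from it.

*Step 1: bounds on a subgradient.* For a pinned nonloop slot of type $s$, put
$$g_a=w_a1_{\{d_a<z_s^*\}}+\omega_sw_a1_{\{d_a=z_s^*\}}.$$
By Assumption 2.2, we can choose $\omega_s\in(0,1)$ so that $\mathbb Eg_a=\gamma_s$. For $\eta\in(0,\eta_0]$ and $T\ge1$, define
$$(\underline g_a,\overline g_a)=\begin{cases}(\min\{g_a,T\},\ g_a)&\text{if $a$ is pinned},\\ (\min\{\varphi'_a(z_a^*-\eta),T\},\ \varphi_a'(z_a^*+\eta))&\text{otherwise}.\end{cases}$$
Both variables depend only on the data of the pair, and $\mathbb E\underline g_a\le\gamma_a\le\mathbb E\overline g_a$. For an unpinned type, $F_s$ is differentiable at $z_s^*$. We can therefore fix $\eta$ and $T$ with $\mathbb E(\overline g_a-\underline g_a)\le\varepsilon$ for all types. We also require $3\eta$ to be smaller than the slack of every inactive constraint of (2.2).

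By Proposition 3.3, w.h.p. every minimizer has $\|\hat h\|_\infty<\eta$. Equations (3.1) preserve the active constraints, and the choice of $\eta$ preserves the others. Hence $\hat z$ defines an inscribed box, and $\widehat X\in\mathcal M_n$.

Optimality of $\hat h$ provides $g\in\mathcal L^\perp$ with $g_a\in\partial\varphi_a(\hat z_a)$. Since $\mathcal L$ vanishes on pinned slots, we may use the values prescribed above on those slots. Then $\underline g_a\le g_a\le\overline g_a$ on all nonloop slots, and $g$ vanishes on loops.

*Step 2: an approximate multiplier.* Put $\alpha_a=\underline g_a+\nu_a$. These variables are bounded and nonnegative, and $\rho_a-\varepsilon\le\mathbb E\alpha_a\le\rho_a$. On core slots, $\alpha_a\ge c$. For proper triangles, define
$$y^1_\Delta=(1-\varepsilon)\frac{\lambda_\Delta}{n}\prod_{a\in\Delta}\frac{\alpha_a}{\rho_a}.$$
The sum $n^{-1}\sum_{\Delta\ni a}\lambda_\Delta$ over proper triangles is the same for all nonloop slots of one type. Double counting and (2.3) show that it equals $\rho_a+o(1)$.

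Fix $a$, its position and orientation in a triangle, and the class of the third point. The products of the other two factors are then independent as the third point varies. By Hoeffding's inequality and a union bound, w.h.p.
$$(1-C\varepsilon)\alpha_a\le\sum_{\Delta\ni a}y_\Delta^1\le\alpha_a\qquad\text{for all nonloop }a.$$
The residual $r_a=g_a+\nu_a-\sum_{\Delta\ni a}y^1_\Delta$ therefore satisfies
$$0\le r_a\le\overline g_a-\underline g_a+C\varepsilon\alpha_a.$$
By Proposition 2.3, w.h.p. the sum of $r_a$ over the slots at any one point is at most $C\varepsilon n$.

*Step 3: an exact multiplier.* By (E), each nonloop slot $a$ lies in at least $c_0n$ triangles that have distinct third points and whose other two slots are core slots. Spread $r_a$ equally over these triangles, and let $y^2\ge0$ be the total over all $a$. Regarding $\nu$ as zero on loops, we obtain
$$\sum_\Delta(y^1_\Delta+y^2_\Delta)\chi_\Delta=g+\nu+b,$$
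where $b$ is supported on core slots. Each coordinate of $b$ receives at most $r_a/(c_0n)$ from each slot $a$ sharing a point with it. Thus $\|b\|_\infty\le C\varepsilon$. All other terms in the equation are orthogonal to $\mathcal L$, so $b\in\mathcal L^\perp$.

Apply Proposition 3.4 to $b$, and put $y=y^1+y^2-v$ and $\tilde g=g+b''$. Then
$$\sum_\Delta y_\Delta\chi_\Delta=\tilde g+(\text{a balanced vector}). \tag{3.8}$$
On triangles of core slots we have $y^1_\Delta\ge c/n$ and $|v_\Delta|\le C\varepsilon/n$. On all other triangles $v_\Delta=0$. For small $\varepsilon$, it follows that $y\ge0$, with strict inequality on triangles of core slots.

The vector $b''$ is supported on pinned core slots. There $g_a=\omega_aw_a$ and $w_a\ge\eta_0$, so $0<\tilde g_a<w_a$ for small $\varepsilon$. Hence $\tilde g_a\in\partial\varphi_a(\hat z_a)$ for every slot.

*Step 4: optimality.* Suppose that $\hat x_{ij}$ is not the lower end of its interval. Then $d_{ij}\ge\hat x_{ij}>\hat z^-_{ij}$, so $\tilde g^-_{ij}=0\in\partial\varphi^-_{ij}(\hat x_{ij})$. The same argument applies at the upper end. Consequently, in all cases $\tilde g^-_{ij}-\tilde g^+_{ij}$ is a subgradient at $\hat x_{ij}$ of
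$$x\mapsto\varphi^-_{ij}(x)+\varphi^+_{ij}(-x)=\tfrac1p w_{ij}|x-d_{ij}|^p.$$

If $y_\Delta>0$, then by (3.8) each slot of $\Delta$ is collapsed or has $\tilde g_a>0$. In both cases the entry of $\widehat X$ lies at the corresponding end of its interval. Since $\langle\chi_\Delta,\hat z\rangle=0$, we get $\hat x_{ij}=\hat x_{ik}+\hat x_{kj}$. For every $X\in\mathcal M_n$, equation (3.8) now yields
$$f(X)-f(\widehat X)\ge\sum_{i<j}(\tilde g^-_{ij}-\tilde g_{ij}^+)(x_{ij}-\hat x_{ij})=\sum_{\Delta=(i,k,j)}y_\Delta(x_{ik}+x_{kj}-x_{ij})\ge0. \tag{3.9}$$
This proves statement 1.

*Step 5: the remaining statements.* For $p>1$, uniqueness follows from strict convexity. If in addition no type is collapsed, every slot of a triangle with $y_\Delta>0$ has $\tilde g_a>0$, and hence $d_a<\hat z_a$. That triangle is violated by $D$. So (3.9) holds on the feasible set of the relaxation, which proves statement 3.

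Now let $p=1$ and $\mathcal L=\{0\}$, and let $X$ be any solution. Put $h^-_{ij}=-h^+_{ij}=x_{ij}-\hat x_{ij}$. Equality in (3.9) gives $\langle\chi_\Delta,h\rangle=0$ whenever $y_\Delta>0$. It also gives $x_{ij}=d_{ij}=\hat x_{ij}$ whenever $|\tilde g^-_{ij}-\tilde g^+_{ij}|<w_{ij}$. In particular, $h$ vanishes on pinned core slots. Applying Proposition 3.4 to unit vectors, we see that $h$ vanishes on all core slots.

A noncore slot with $\tilde g_a>0$ has $\alpha_a>0$ or $r_a>0$. It therefore lies in a triangle with $y_\Delta>0$ whose other two slots are core slots, so $h_a=0$. On the remaining pairs $\tilde g^-_{ij}=\tilde g^+_{ij}=0$, so $h$ vanishes there too. This proves statement 2.

Finally, the proof uses Proposition 2.3 and Hoeffding's inequality only with fixed tolerances. This gives the exponential bound. ∎

## 4. Theoretical results

### 4.1. A closed form for identically distributed entries

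Let $K=1$, and let $(d,w)$ have the common law of the entries. For $l\ge0$, put
$$H(l)=\mathbb E\big[w(l-d)^{p-1}1_{\{d<l\}}\big]-2\,\mathbb E\big[w(d-2l)^{p-1}1_{\{d>2l\}}\big].$$
The equation $H(l)=0$ is the analogue of the flow balance equation in [1].

**Theorem 4.1.** *Suppose that Assumption 2.1 holds with $K=1$, and that $d\ge0$ or $H(0)<0$. If $p=1$, suppose also that $d$ has no atoms and that its support is an interval. Then w.h.p., for every minimizer $\hat l\ge0$ of*
$$S(l):=\sum_{i<j}w_{ij}\operatorname{dist}(d_{ij},[l,2l])^p,$$
*the matrix with entries $\min\{\max\{d_{ij},\hat l\},2\hat l\}$ solves (1.1). The exponential bound of Theorem 3.1 applies under the same moment condition.*

*Proof.* If $d$ lies almost surely in one interval $[l,2l]$, then $\min S=0$ and the claim is trivial. Otherwise $H(0)<0$ under either hypothesis. The function $H$ is continuous, nondecreasing and eventually positive, so it has a root $l^*>0$. Both expectations in $H(l^*)$ are positive. Hence $H$ is strictly increasing near $l^*$. For $p=1$, this uses that $l^*$ is interior to the support of $d$.

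The constraints of (2.2) are $l\le u\le2l$, and its objective is nonincreasing in $u$. On the line $u=2l$, its derivative is $H(l)/2$. Thus every solution has $l=l^*$. Since $\gamma^+>0$ at $u=2l^*$, it also has $u=2l^*$. No type is pinned or collapsed, and (2.3) holds with $\lambda=\gamma^+/2>0$. This verifies Assumption 2.2.

The equations of $\mathcal L_1$ are $t^-+t^+=0$ and $2t^-=0$. So $\mathcal L=\mathcal L_0$ is the line that varies $l$ while keeping $u=2l$. Step 2 of Algorithm 1 is therefore the minimization of $S$, and Theorem 3.1 applies. ∎

**Remark 4.2.** The second moment in Assumption 2.1 cannot be replaced by a lower one. Take $p=2$, $w=1$ and $\mathbb P(d>t)=t^{-\beta}$ for $t\ge1$, where $1<\beta<2$. Then $\hat l$ is bounded in probability, while $\max d_{ij}/n\to\infty$ in probability. Let $i$ be an endpoint of the largest entry. W.h.p. $\sum_j(\hat x_{ij}-d_{ij})<0$, so adding a small constant to all distances from $i$ gives a better metric.

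### 4.2. Gaussian noise

In this subsection, $p=2$ and all weights equal one.

**Proposition 4.3.** *Fix $K$ and $\pi$, and let the entries of the block $IJ$ have law $N(\mu_{IJ},\sigma_{IJ}^2)$ with $\sigma_{IJ}>0$. Then Assumption 2.2 holds for Lebesgue almost every $(\mu,\sigma)$.*

*Proof.* The objective $F$ of (2.2) is smooth and strictly convex. Feasible points satisfy $0\le l_{IJ}\le u_{IJ}\le2\max l$, so $F$ is coercive on the feasible cone. Thus the solution exists and is unique.

Let $N=K(K+1)$. Strict complementarity fails only if $z^*$ lies in the relative interior of a face and $-\nabla F(z^*)$ lies on the relative boundary of its normal cone. Such pairs $(z^*,\nabla F(z^*))$ lie in a fixed finite union $\mathcal Z$ of subspaces of dimension less than $N$.

In each block, the slopes $\mathbb E(l-d)_+$ and $\mathbb E(d-u)_+$ have nonzero derivatives of opposite signs in $\mu_{IJ}$, and positive derivatives in $\sigma_{IJ}$. Therefore $(z,\mu,\sigma)\mapsto(z,\nabla F(z))$ is a local diffeomorphism. The preimage of $\mathcal Z$ is a countable union of manifolds of dimension less than $N$. Its projection onto the $N$ parameters $(\mu,\sigma)$ has measure zero. ∎

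Let $\Pi$ be the Euclidean projection onto $\mathcal M_n\subset\mathbb R^{n_1}$, and let $Z$ be a standard normal vector. The statistical dimension of $\mathcal M_n$ is $\mathbb E\|\Pi(Z)\|_2^2$; see [3]. For $\xi\sim N(0,1)$, let $l^*$ solve $\mathbb E(l-\xi)_+=2\,\mathbb E(\xi-2l)_+$, and put $\kappa=\mathbb P(l^*<\xi<2l^*)$. Numerically, $l^*\approx0.177$ and $\kappa\approx0.068$.

**Theorem 4.4.** *For every $\sigma>0$,*
$$\min_{Y\in\mathcal M_n}\sigma^{-2}\,\mathbb E\|\Pi(Y+\sigma Z)-Y\|_2^2=\mathbb E\|\Pi(Z)\|_2^2=\kappa\binom n2+O(1).$$

*Proof.* The vector $Y+\sigma Z-\Pi(Y+\sigma Z)$ lies in the polar cone $\mathcal M_n^\circ$. By Moreau's decomposition,
$$\sigma\|\Pi(Z)\|_2=\operatorname{dist}(\sigma Z,\mathcal M_n^\circ)\le\|\Pi(Y+\sigma Z)-Y\|_2,$$
with equality at $Y=0$. This proves the first identity.

By Theorem 4.1, $\|\Pi(Z)\|_2^2=\|Z\|_2^2-\min S$ outside an event of probability $e^{-cn}$. Outside another such event, at least $n_1/4$ entries are negative. Then $S$ is $(n_1/2)$-strongly convex on $[0,\infty)$, and
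$$0\le S(l^*)-\min S\le S'(l^*)^2/n_1.$$
The variable $S'(l^*)$ is a sum of $n_1$ independent centered terms, so the right side has bounded expectation. By the Cauchy–Schwarz inequality, the exceptional events contribute $o(1)$ to the expectations.

Let $\bar\xi$ be $\xi$ clipped to $[l^*,2l^*]$. We have shown that
$$\mathbb E\|\Pi(Z)\|_2^2=n_1\mathbb E[2\xi\bar\xi-\bar\xi^2]+O(1).$$
The equation for $l^*$ says that $\mathbb E[(\xi-\bar\xi)\bar\xi]=0$. Gaussian integration by parts gives $\mathbb E[\xi\bar\xi]=\kappa$, which completes the proof. ∎

### 4.3. The threshold for correlation clustering

**Theorem 4.5.** *Fix $K\ge2$ and $q\in(0,1/2)$, and take $K$ classes of sizes $(1/K+o(1))n$. Let $Y$ have entries $0$ inside classes and $1$ between classes. Obtain $D$ by flipping the entry of each pair independently with probability $q$. For $p=1$ and unit weights, w.h.p. the solution of (1.1) is unique, and its entries are*
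$$\hat x_{ij}=\begin{cases}Y_{ij}&\text{if } q<1/(K+2),\\ (1+d_{ij})/2&\text{if } q>1/(K+2).\end{cases}$$

*Proof.* For distinct $I,J,M$, we use one multiplier for each of four families: the triples $(I,I,I)$; the triples $(I,I,J)$ and $(J,I,I)$; the triples $(I,J,I)$; and the triples $(I,M,J)$. Multiply these multipliers by $2/K$, $4/K$, $2/K$ and $2(K-2)/K$ respectively, and call the results $b_1,\dots,b_4$. For $K=2$ the last family is absent and $b_4=0$. For types inside and between classes, (2.3) becomes
$$\rho^-_{\rm in}=2b_1+(K-1)b_2,\qquad\rho^+_{\rm in}=b_1+(K-1)b_3,$$
$$\rho^-_{\rm out}=b_2+2b_3+2b_4,\qquad\rho^+_{\rm out}=b_2+b_4.$$

Suppose that $q<1/(K+2)$. Take the intervals $[0,0]$ inside classes and $[1,1]$ between them. All types are pinned and collapsed, and only the first two families are active. Strict complementarity requires $b_1,b_2,\nu>0$ and
$$\gamma^-_{\rm in},\gamma^+_{\rm out}\in(0,1-q),\qquad\gamma^+_{\rm in},\gamma^-_{\rm out}\in(q,1),$$
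where $\gamma=\rho-\nu$. Since $(K+1)q<1-q$, this holds with $b_1=b_2$ slightly above $q$ and $\nu$ sufficiently small.

Suppose next that $q>1/(K+2)$. Take the interval $[1/2,1]$ everywhere. All triples are active, the upper types are pinned, and no type is collapsed. We need positive multipliers with
$$\rho^-_{\rm in}=1-q,\qquad\rho^-_{\rm out}=q,\qquad\rho^+_{\rm in}<q,\qquad\rho^+_{\rm out}<1-q.$$
The last condition follows from the second. Choose $b_2>0$ with
$$\frac{1-3q}{K-1}<b_2<\min\Big\{q,\frac{1-q}{K-1}\Big\}.$$
The first equation then gives $0<b_1<q$. For $K\ge3$, take $b_3$ small and solve the second equation for $b_4>0$. For $K=2$, take $b_2$ close to $q$, so that $b_3=(q-b_2)/2$ is small and $b_1$ is close to $(1-2q)/2<q$.

In both cases $\mathcal L=\{0\}$. In the first case, every slot is pinned. In the second, $h^+=0$, and the triangles $(i,k,i)$ give $h^-=0$. By strict complementarity, every solution of (2.2) differs from the proposed one by an element of $\mathcal L_0$. Thus Assumption 2.2 holds, and Theorem 3.1 gives the result. ∎

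### 4.4. Independent entries without classes

We now drop Assumptions 2.1 and 2.2, so that noisy observations of any bounded metric are allowed.

We use the colored triangle removal lemma [2, 4] in the following form. Fix a finite set of colors, a family of forbidden colored triangles and $\varepsilon>0$. Then there is $\delta>0$ such that, for large $n$, any coloring of the pairs with at most $\delta n^3$ forbidden triangles can be made free of them by recoloring at most $\varepsilon n^2$ pairs. The next proposition is a form of the box approximation studied in [8].

**Proposition 4.6.** *Fix $1\le p<\infty$ and $T,\varepsilon>0$. For large $n$, there is a family $\mathcal B$ of at most $C^n$ inscribed boxes, with endpoints in $[0,T+1]$, such that every metric $X$ with entries at most $T$ satisfies $\|X-\operatorname{clip}_B(X)\|_p^p\le\varepsilon^pn^2$ for some $B\in\mathcal B$.*

*Proof.* Round the entries of $X$ up to multiples of a small $\eta\in(0,1)$. The result is a metric with a bounded number $m$ of possible values. Apply Szemerédi's regularity lemma [13] simultaneously to the $m$ corresponding graphs.

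For a pair of parts that is regular in all these graphs, call a value popular if its density is at least $\eta/m$. Assign to all pairs between these parts the interval from the least to the greatest popular value. Assign $[0,0]$ to the remaining pairs. For a sufficiently fine and regular partition, all but $\eta n^2$ rounded entries lie in their intervals.

By the counting lemma, three pairwise regular parts contain a triangle with any prescribed popular values. Hence (2.1) holds on such parts. For any prescribed $\delta>0$, we can thus arrange that (2.1) fails on at most $\delta n^3$ triples.

At most $C^n$ assignments of intervals arise in this way. For each of them, apply the removal lemma with the intervals as colors. This gives an inscribed box after at most $\eta n^2$ changes. The total error is at most $(\eta^p+2\eta(T+1)^p)n^2$, which suffices for small $\eta$. ∎

**Theorem 4.7.** *Let $1\le p<\infty$, and let the weights be deterministic numbers in $(0,1]$. For each $n$, let the $d_{ij}$ be independent, and suppose that the variables $|d_{ij}|^p$ are uniformly integrable over $i$, $j$ and $n$. Let $B_n$ be a deterministic inscribed box that minimizes $\mathbb Ef(\operatorname{clip}_B(D))$ up to $o(n^2)$, and let $X^*$ solve (1.1). Then*
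$$\mathbb E\big[f(\operatorname{clip}_{B_n}(D))-f(X^*)\big]=o(n^2).$$
*If $p>1$, then also $\mathbb E\sum_{i<j}w_{ij}|x^*_{ij}-\operatorname{clip}_{B_n}(D)_{ij}|^p=o(n^2)$.*

*Proof.* Put $\|X\|_w=(n^{-2}\sum_{i<j} w_{ij}|x_{ij}|^p)^{1/p}$ and $\|X\|_*=(\mathbb E\|X\|_w^p)^{1/p}$. Let $\beta_n$ be the infimum of $\|D-\operatorname{clip}_B(D)\|_*$ over inscribed boxes. The box $\{0\}$ shows that $\beta_n$ is bounded.

Fix $\varepsilon>0$. Choose $T$ so that the truncation $\bar D$ of $D$ to $[-T,T]$ satisfies $\|D-\bar D\|_*\le\varepsilon$. The entrywise minimum of $X^*$ and $T$ is a metric, and it is at least as close to $\bar D$ as $X^*$ is to $D$. By Proposition 4.6,
$$\|X^*-D\|_w\ge\min_{B\in\mathcal B}\|\bar D-\operatorname{clip}_B(\bar D)\|_w-\varepsilon.$$
Hoeffding's inequality and a union bound over $\mathcal B$ show that w.h.p., for all $B\in\mathcal B$,
$$\|\bar D-\operatorname{clip}_B(\bar D)\|_w\ge\|\bar D-\operatorname{clip}_B(\bar D)\|_*-\varepsilon\ge\beta_n-2\varepsilon.$$
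Hence $\|X^*-D\|_*\ge\beta_n-o(1)$. Since $\operatorname{clip}_{B_n}(D)$ is feasible, the first claim follows.

The midpoint of $X^*$ and $\operatorname{clip}_{B_n}(D)$ is also feasible. All three matrices are therefore at distance $\beta_n+o(1)$ from $D$ in $\|\cdot\|_*$. For $p>1$, uniform convexity of $L^p$ gives the second claim. ∎

**Remark 4.8.** In this generality, $o(n^2)$ cannot be replaced by $O(n^{2-c})$. Ruzsa and Szemerédi [17] constructed tripartite graphs with $m\ge n^2e^{-C\sqrt{\log n}}$ triangles, in which each edge lies in exactly one triangle. Give nonedges the value $15$, and give edges meeting the middle part the value $10$. Give each other edge the value $20$ or $23$, independently and with equal probability.

For $p=2$ and unit weights, repairing each triangle separately produces $(10,10,20)$ or $(11,11,22)$. The resulting matrix is a metric, so it is $X^*$. Thus $2m$ deterministic input entries have outputs of variance $1/4$. Clipping to any deterministic box therefore has expected squared distance at least $m/2$ from $X^*$.

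## 5. The computational issues of the clipping method

1. In the setting of Theorem 4.1, no knowledge of the law is needed. For $p=1$ and $p=2$, the function $S$ is piecewise linear or quadratic. Sorting its breakpoints gives the exact solution in $O(n^2\log n)$ operations.

2. The DCGM of [19] starts from the inequalities violated by $D$. Under the hypotheses of Theorem 3.1(3), and with exact subproblem solutions, it stops after one subproblem w.h.p. The reason is not a small active set. By (E), there are at least $cn^3$ triangles of core slots, and all of them are active at $\widehat X$.

3. For least squares with several classes, the work is nearly linear in the size of the input, as we now show.

**Proposition 5.1.** *Suppose that Assumptions 2.1 and 2.2 hold, $p=2$ and the weights are bounded. Suppose also that the classes, the laws and $z^*$ are given. Then w.h.p., for every $\varepsilon\in(0,1)$, a metric within $\varepsilon$ of the solution in every entry can be computed in $O(n^2\log(n/\varepsilon))$ operations on real numbers.*

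*Proof.* Use the parameters (3.2) without centering, and let $\bar t_I$ be the mean of $t(i)$ over $V_I$. Minimize $\Psi(h)+n^2\sum_I|\bar t_I|^2$ subject to $|\theta|\le\eta$ and $|t(i)|\le\eta$. For a small constant $\eta\le\eta_0/3$, every feasible point defines an inscribed box. By Proposition 3.3, w.h.p. the centered parameters of $\hat h$ solve this problem.

We measure parameters by the squared norm $n^2|\theta|^2+n\sum_i|t(i)|^2$. In this norm, the gradient of the objective has a bounded Lipschitz constant.

On the feasible set, the second derivative of $\Psi$ in a direction $h\in\mathcal L$ is at least $c\sum_{\rm core}h_a^2$. By (3.2), the paths (3.7) in the core satisfy $h_a=\langle P_a,h\rangle$. The counting argument after (3.7) then gives $\sum_ah_a^2\le C\sum_{\rm core}h_a^2$. Orthogonality of the centered decomposition gives
$$n^2|\theta|^2+n\sum_i|t(i)|^2\le C\Big(\sum_ah_a^2+n^2\sum_I|\bar t_I|^2\Big).$$
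The objective is thus strongly convex with a bounded condition number, so the projected gradient method converges linearly at a rate independent of $n$. Each step costs $O(n^2)$ operations, and the initial distance is $O(n)$. Clipping to the final box gives the required metric. ∎

## 6. Conclusion

We have shown that, in nondegenerate dense block models with a second moment condition, the nearest metric is w.h.p. exactly an entrywise clipping of the input. This gives a closed form for identically distributed entries, the statistical dimension of the metric cone, and the recovery threshold of the correlation clustering relaxation for equal clusters. For general independent entries with uniformly integrable $p$th powers and bounded deterministic weights, the same description holds asymptotically.

Our results do not cover $p=\infty$ or the sparse networks used in the experiments of [19], and we have not estimated how large $n$ must be. We also do not know whether Assumption 2.2 can be removed by allowing a larger family of boxes.

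## References

1. D. J. Aldous, C. McDiarmid and A. Scott, *Uniform multicommodity flow through the complete graph with random edge-capacities*, Oper. Res. Lett. 37 (2009).
2. N. Alon, O. Ben-Eliezer and E. Fischer, *Testing hereditary properties of ordered graphs and matrices*, Proc. FOCS 2017.
3. D. Amelunxen, M. Lotz, M. B. McCoy and J. A. Tropp, *Living on the edge: phase transitions in convex programs with random data*, Inf. Inference 3 (2014).
4. T. Austin and T. Tao, *Testability and repair of hereditary hypergraph properties*, Random Structures Algorithms 36 (2010).
5. B. Barber, D. Kühn, A. Lo, R. Montgomery and D. Osthus, *Fractional clique decompositions of dense graphs and hypergraphs*, J. Combin. Theory Ser. B 127 (2017).
6. J. Brickell, I. S. Dhillon, S. Sra and J. A. Tropp, *The metric nearness problem*, SIAM J. Matrix Anal. Appl. 30 (2008).
7. A. Del Pia, A. Khajavirad and D. Kunisky, *Linear programming and community detection*, Math. Oper. Res. 48 (2023).
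8. V. Falgas-Ravry, R. Hancock, J. Strömberg and A. Uzzell, *Rectilinear approximation and volume estimates for hereditary bodies via [0,1]-decorated containers*, J. Graph Theory 104 (2023).
9. C. Fan, *Metric repair and testing via metric nearness*, arXiv:2612.20704.
10. J. E. Graver and W. B. Jurkat, *The module structure of integral designs*, J. Combin. Theory Ser. A 15 (1973).
11. M. Gromov, *Singularities, expanders and topology of maps. Part 2*, Geom. Funct. Anal. 20 (2010).
12. H. Huang, P. Jiradilok and E. Mossel, *Denoising distances in metric measure spaces*, arXiv:2606.18301.
13. J. Komlós and M. Simonovits, *Szemerédi's regularity lemma and its applications in graph theory*, in Combinatorics, Paul Erdős is Eighty, Vol. 2, 1996.
14. G. Kozma, T. Meyerovitch, R. Peled and W. Samotij, *What does a typical metric space look like?*, arXiv:2104.01689.
15. D. Mubayi and C. Terry, *Discrete metric spaces: structure, enumeration, and 0-1 laws*, J. Symb. Log. 84 (2019).
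16. S. Poljak and Z. Tuza, *The expected relative error of the polyhedral approximation of the max-cut problem*, Oper. Res. Lett. 16 (1994).
17. I. Z. Ruzsa and E. Szemerédi, *Triple systems with no six points carrying three triangles*, in Combinatorics (Keszthely, 1976), Vol. II, 1978.
18. R. Sonthalia and A. C. Gilbert, *Project and Forget: solving large-scale metric constrained problems*, arXiv:2005.03853.
19. P. Tang, B. Jiang and C. Wang, *An efficient algorithm for the $\ell_p$ norm based metric nearness problem*, arXiv:2211.01245.
20. N. Veldt, D. Gleich, A. Wirth and J. Saunderson, *A projection method for metric-constrained optimization*, arXiv:1806.01678.
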